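# A Short Proof of the Convergence Rate of Empirical Estimates in Lipschitz Optimization Problems with Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider stochastic programs on a compact convex set with separable Value-at-Risk constraints and an objective that depends nonlinearly on the probability measure. The integrands are Lipschitz in the decision and in the inner expectation, and have at most linear growth. The constraints are convex and strictly feasible, and the marginal densities are bounded below near the relevant quantiles. For independent samples with a finite second moment, we give a short self-contained proof that the empirical optimal value converges in probability at the rate $N^{-1/2}$. This contains the main theorem of Kaňková (2013, Theorem 4), whose feasibility hypothesis has to be read as strict feasibility. The proof replaces each summand of the empirical objective by a random linear function and then computes a variance. For tails of order $\nu\in(1,2)$ it gives the rate $N^{1/\nu-1}$. An example shows that the Lipschitz assumption in the decision cannot be omitted.

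**Keywords** Stochastic optimization, empirical estimates, nonlinear dependence, Value-at-Risk, heavy tails, contraction inequality

**JEL classification** C44

**AMS classification** 90C15

## 1. Introduction

Consider a random vector $\xi=(\xi_1,\dots,\xi_s)$ with distribution function $F$, support $Z_F$ and finite mean. Decisions belong to a nonempty compact set $X\subset R^n$ of diameter $D$. All norms are Euclidean. A real function $\bar g_0(x,z,y)$ and a vector function $h=(h_1,\dots,h_m)$, both Borel in $z$, determine for a distribution function $G$ the quantities

$$
\mu_G(x)=\mathsf E_G h(x,\xi),\qquad J_G(x)=\mathsf E_G\,\bar g_0(x,\xi,\mu_G(x)),\qquad \bar\varphi(G,X')=\inf_{x\in X'}J_G(x),
$$

where $\inf\emptyset=+\infty$. Risk enters in two ways.

(i) *Through the objective.* The mean–absolute deviation model of Konno and Yamazaki (1991), for instance, corresponds to $h(x,z)=\langle z,x\rangle$ and $\bar g_0(x,z,y)=-\langle z,x\rangle+\kappa|\langle z,x\rangle-y|$ with $\kappa>0$.

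(ii) *Through the constraints.* Bounds $u_0^i$ on the Value-at-Risk of the losses $g_i(x)-\xi_i$, at levels $\alpha_i\in(0,1)$, give the feasible set

$$
X_G=\big\{x\in X:\ \min\{u: P_G\{g_i(x)-\xi_i\le u\}\ge\alpha_i\}\le u_0^i,\ \ i=1,\dots,s\big\}.
$$

Let $\xi^1,\xi^2,\dots$ be independent copies of $\xi$, and let $F^N$ be the empirical distribution function of the first $N$ of them. We study the error

$$
e_N=|\bar\varphi(F^N,X_{F^N})-\bar\varphi(F,X_F)|.
$$

The main theorem of Kaňková (2013, Theorem 4) asserts, for Lipschitz data and a finite moment of order $r>2$, that $N^\beta e_N\to0$ in probability for $0<\beta<1/2-1/r$. Its proof combines a Wasserstein stability bound, the Dvoretzky–Kiefer–Wolfowitz inequality, a truncation of the tails and an estimate of Hausdorff distances. The first of these steps fails for $s\ge2$ (see the Appendix).

The difficulty is to bound $J_{F^N}-J_F$ uniformly in $x$. In related problems this has been done by finite nets and exponential inequalities (Shapiro 2003), by Rademacher averages and concentration (Ermoliev and Norkin 2013), and by Donsker classes (Dentcheva et al. 2015). Oliveira and Thompson (2017) reach the order $N^{-1/2}$ under second moments by chaining and self-normalization, so we do not claim this order as new.

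Our contribution is a proof that needs none of these tools. It rests on the pointwise inequality (3) below, which is checked by trying two points. The rest consists of variances, the Markov and Chebyshev inequalities, and one convex combination.

**Remark 1.** *The closest earlier argument is the vector contraction inequality of Maurer (2016), which develops ideas of Ledoux and Talagrand (1991) and Meir and Zhang (2003). From it we borrow the replacement of one summand at a time by a linear function. Our Proposition 1 could also be deduced from Maurer's theorem after symmetrization. Lemma 1 shortens that route: by working at a maximizer of the remaining summands, it needs no second sample, no random signs and no supremum over pairs of points. Symmetrization is also avoided, for centred scalar coefficients, by Khribch and Chérief-Abdellatif (2026).*

## 2. Definitions and auxiliary assertions

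We use three assumptions.

**C.1** There are a set $Y$ containing all values of $\mu_F$ and $\mu_{F^N}$ on $X$, a constant $L_y$ and a Borel function $L\ge0$ such that

$$
\begin{aligned}
|\bar g_0(x,z,y)-\bar g_0(x',z,y')|&\le L(z)\|x-x'\|+L_y\|y-y'\|,\\
|h_l(x,z)-h_l(x',z)|&\le L(z)\|x-x'\|,\qquad l=1,\dots,m,
\end{aligned}
$$

for $x,x'\in X$, $y,y'\in Y$ and $z\in Z_F$. For some $x^0\in X$, the functions $L(z)$, $\|h(x^0,z)\|$ and $|\bar g_0(x^0,z,\mu_F(x^0))|$ are at most a constant times $1+\|z\|$ on $Z_F$.

To state the other two, put

$$
k_i(G)=\sup\{c:P_G\{\xi_i\ge c\}\ge\alpha_i\},\qquad \bar X(v)=\{x\in X: g_i(x)-u_0^i\le v_i,\ i=1,\dots,s\}.
$$

The function $c\mapsto P_G\{\xi_i\ge c\}$ is nonincreasing and left-continuous. Hence, for every $G$,

$$
P_G\{\xi_i\ge c\}\ge\alpha_i\iff c\le k_i(G),\qquad\text{and so}\qquad X_G=\bar X(k(G)). \tag{1}
$$

Write $k=k(F)$, $k^N=k(F^N)$ and $\mathbf 1=(1,\dots,1)$. In the next two assumptions, $\delta$ and $\vartheta$ are positive constants.

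**C.2** Each $\xi_i$ has a density that is at least $\vartheta$ on $[k_i-\delta,k_i+\delta]$.

**C.3** The set $X$ is convex, the $g_i$ are convex and continuous on $X$, and $\bar X(k-\delta\mathbf 1)\neq\emptyset$.

Let $\eta,\eta^1,\eta^2,\dots$ be independent normal vectors in $R^n$ with mean zero and covariance $2\pi I$, independent of $\xi$ and of the sample. A centred normal variable with standard deviation $\sigma$ has expected positive part $\sigma/\sqrt{2\pi}$. Therefore

$$
\mathsf E\langle\eta,v\rangle^+=\|v\|\quad\text{for all }v\in R^n. \tag{2}
$$

In the next two assertions, $f(x,z)$ is Borel in $z$, $\mathsf Ef(x,\xi)=0$ for every $x\in X$, and

$$
|f(x,z)-f(x',z)|\le\Lambda(z)\|x-x'\|\qquad(x,x'\in X,\ z\in Z_F)
$$

for a Borel function $\Lambda\ge0$ with $\mathsf E\Lambda(\xi)<\infty$.

**Lemma 1.** *For every continuous function $A$ on $X$,*

$$
\mathsf E\max_{x\in X}\,[A(x)+f(x,\xi)]\le \mathsf E\max_{x\in X}\,[A(x)+\Lambda(\xi)\langle\eta,x\rangle].
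$$

**Proof.** Let $x^*$ maximize $A$. For all $w\in R^n$ and $x\in X$,

$$
A(x)+\langle w,x-x^*\rangle^+\le\max_{x'\in X}\,[A(x')+\langle w,x'-x^*\rangle]. \tag{3}
$$

Indeed, take $x'=x$ if the scalar product on the left is positive, and $x'=x^*$ otherwise.

Fix $z\in Z_F$, put $w=\Lambda(z)\eta$ and average over $\eta$. By (2) and $\mathsf E\eta=0$,

$$
A(x)+f(x,z)-f(x^*,z)\le A(x)+\Lambda(z)\|x-x^*\|\le\mathsf E\max_{x'\in X}\,[A(x')+\Lambda(z)\langle\eta,x'\rangle].
$$

Maximize the left side over $x$ and integrate with respect to $F$. The term $f(x^*,z)$ integrates to zero. □

**Proposition 1.** *Let $S(x)=\sum_{j=1}^Nf(x,\xi^j)$ and $W=\sum_{j=1}^N\Lambda(\xi^j)\eta^j$. For every $x^0\in X$,*

$$
\mathsf E\max_{x\in X}|S(x)|\le\mathsf E|S(x^0)|+2D\,\mathsf E\|W\|. \tag{4}
$$

**Proof.** For $j=1,\dots,N$ in turn, replace the summand $f(x,\xi^j)$ by $\Lambda(\xi^j)\langle\eta^j,x\rangle$. The sum $A$ of the other $N-1$ summands is independent of $(\xi^j,\eta^j)$. By Lemma 1, applied conditionally on $A$, the expected maximum does not decrease at any step. Since $\mathsf EW=0$, we arrive at

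$$
\mathsf E\max_X S\le\mathsf E\max_{x\in X}\langle W,x\rangle=\mathsf E\max_{x\in X}\langle W,x-x^0\rangle\le D\,\mathsf E\|W\|.
$$

The same bound holds for $-S$. Finally, $\max|S|\le|S(x^0)|+\max S+\max(-S)$. □

## 3. Analysis of the problem

We begin with the objective. Put $\Delta_N=\max_{x\in X}|J_{F^N}(x)-J_F(x)|$.

**Proposition 2.** *Under C.1, $J_F$ is Lipschitz on $X$ with constant $K=(1+mL_y)\mathsf EL(\xi)$. If also $\mathsf E\|\xi\|^2<\infty$, then $\mathsf E\Delta_N\le CN^{-1/2}$ with $C$ independent of $N$.*

**Proof.** The function $\mu_F$ has Lipschitz constant $m\mathsf EL(\xi)$. Hence $\bar g_0(x,z,\mu_F(x))$ is Lipschitz in $x$ with constant $L(z)+mL_y\mathsf EL(\xi)$, and integration gives the first assertion.

Following Kaňková (2013, relation (12)), we freeze the inner expectation at its true value. Define

$$
f_0(x,z)=\bar g_0(x,z,\mu_F(x))-J_F(x),\qquad f_l(x,z)=h_l(x,z)-\mathsf Eh_l(x,\xi),\quad l=1,\dots,m,
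$$

and let $S_0,\dots,S_m$ be the corresponding sums over the sample. The Lipschitz property in $y$ gives

$$
N|J_{F^N}(x)-J_F(x)|\le|S_0(x)|+L_y\sum_{l=1}^m|S_l(x)|. \tag{5}
$$

By C.1, for $c$ large enough, $\Lambda(z)=c(1+\|z\|)$ bounds both $|f_l(x^0,z)|$ and the Lipschitz constant of $f_l(\cdot,z)$, for $l=0,\dots,m$. Both $S_l(x^0)$ and $W$ are sums of independent centred terms, so

$$
\mathsf E|S_l(x^0)|^2\le N\,\mathsf E\Lambda(\xi)^2,\qquad \mathsf E\|W\|^2=2\pi nN\,\mathsf E\Lambda(\xi)^2. \tag{6}
$$

Relations (4)–(6) yield the second assertion with $C=(1+mL_y)(1+2D\sqrt{2\pi n})(\mathsf E\Lambda(\xi)^2)^{1/2}$. □

The constraints are handled by two standard arguments. The first is the usual quantile estimate, for which Chebyshev's inequality is enough. The second goes back to Robinson (1975).

**Lemma 2.** *Under C.2, for $0<t\le\delta$,*

$$
P\{\max_i|k_i^N-k_i|>t\}\le\frac{s}{2N\vartheta^2t^2}.
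$$

**Proof.** Fix $i$. Let $p(c)=P\{\xi_i\ge c\}$, and let $p_N(c)$ be the corresponding sample frequency. By C.2, $p(k_i)=\alpha_i$ and

$$
p(k_i-t)\ge\alpha_i+\vartheta t,\qquad p(k_i+t)\le\alpha_i-\vartheta t.
$$

By (1), $k_i^N<k_i-t$ implies $p_N(k_i-t)<\alpha_i$, and $k_i^N>k_i+t$ implies $p_N(k_i+t)\ge\alpha_i$. In either case a frequency with variance at most $1/(4N)$ deviates from its mean by at least $\vartheta t$. Apply Chebyshev's inequality to these $2s$ events. □

**Lemma 3.** *Assume C.3, let $J_F$ have Lipschitz constant $K$, and put $\psi(v)=\inf_{\bar X(v)}J_F$. If $\max_i|v_i-k_i|\le t\le\delta$, then $\bar X(v)\ne\emptyset$ and $|\psi(v)-\psi(k)|\le2KDt/\delta$.*

**Proof.** Choose $\bar x\in\bar X(k-\delta\mathbf 1)\subset\bar X(v)$ and put $\lambda=2t/(t+\delta)\in[0,1]$. Then $(1-\lambda)t-\lambda\delta=-t$. By convexity, the map $x\mapsto(1-\lambda)x+\lambda\bar x$ therefore sends $\bar X(k+t\mathbf 1)$ into $\bar X(k-t\mathbf 1)$. It moves each point by at most $\lambda D$, so

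$$
\psi(k-t\mathbf 1)-\psi(k+t\mathbf 1)\le K\lambda D\le 2KDt/\delta.
$$

Both $\psi(v)$ and $\psi(k)$ lie between $\psi(k+t\mathbf 1)$ and $\psi(k-t\mathbf 1)$. □

## 4. Main results

**Theorem 1.** *Assume C.1 and $\mathsf E\|\xi\|^2<\infty$. Then*

$$
\mathsf E|\bar\varphi(F^N,X)-\bar\varphi(F,X)|\le\mathsf E\Delta_N\le CN^{-1/2}. \tag{7}
$$

*If C.2 and C.3 also hold, then for all $N$ and $0<t\le\delta$,*

$$
P\{e_N>(1+2KD/\delta)\,t\}\le\frac{C}{t\sqrt N}+\frac{s}{2N\vartheta^2t^2}. \tag{8}
$$

*In this case $e_N=O_P(N^{-1/2})$, and $N^\beta e_N\to0$ in probability for every $\beta<1/2$.*

**Proof.** The infima of $J_{F^N}$ and $J_F$ over any nonempty subset of $X$ differ by at most $\Delta_N$. Proposition 2 thus gives (7).

If $\max_i|k_i^N-k_i|\le t$, then (1) and Lemma 3 give

$$
e_N\le|\bar\varphi(F^N,\bar X(k^N))-\psi(k^N)|+|\psi(k^N)-\psi(k)|\le\Delta_N+2KDt/\delta.
$$

Markov's inequality for $\Delta_N$ and Lemma 2 now give (8). For the last assertion take $t=MN^{-1/2}$, and let first $N$ and then $M$ tend to infinity. □

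The variable $e_N$ is measurable, since by compactness

$$
\bar\varphi(F^N,X_{F^N})=\sup_{q\in\mathbb N}\min_{x\in X}\Big[J_{F^N}(x)+q\sum_i(g_i(x)-u_0^i-k_i^N)^+\Big].
$$

**Corollary 1** (Kaňková 2013, Theorem 4). *Assume the hypotheses of that theorem, with hypothesis (v) understood as $\bar X(v)\neq\emptyset$ for all $v$ near $k$. Then $P\{N^\beta e_N>t\}\to0$ for all $t>0$ and all $\beta<1/2$.*

**Proof.** We check the assumptions of Theorem 1, using the labels of that paper.

- Assumption B.1 supplies the set $Y=Y(\varepsilon)$ and the constant $L_y$. Its Lipschitz conditions in $z$ give the linear growth required in C.1.
- Hypothesis (iv), the Lipschitz condition in $x$ taken from Lemma 3 there, gives the rest of C.1 with $L(z)$ constant.
- Assumptions A.2 and A.3 give C.2 after decreasing $\delta$. Here we use the standing assumption, made before relation (10) there, that each marginal distribution function increases near its quantile.
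- The convexity of $X$ and hypotheses (v) and (vi) give C.3 for small $\delta$.
- Hypothesis (ii) gives $\mathsf E\|\xi\|^2<\infty$.

The exponents allowed by hypothesis (iii) are all smaller than $1/2$. □

**Remark 2.** *As printed, hypothesis (v) concerns only those $v$ near $k$ that belong to $Z_F$. This agrees with our reading when $k$ is interior to $Z_F$, and the original proof uses it at $v=k^N$. Taken literally it can be void, and the conclusion can then fail. Let $\xi$ be uniform on $\{z\in R^2:1\le\|z\|\le2\}$, with $\alpha_i=1/2$, $X=[0,1]$, $g_i(x)=x+u_0^i$ and a zero objective. Then $k=0$ has no support points near it, and $X_F=\{0\}$. For odd $N$, the set $X_{F^N}$ is empty with probability at least $1/2$.*

**Remark 3.** *If the objective is a Lipschitz function of $x$ alone, then $\Delta_N=0$ and the proof needs no moments. With the same reading of the feasibility hypothesis, this gives Theorem 3 of Kaňková (2013). Assumption C.1 also admits example (i) with unbounded returns, where the Lipschitz constant in $x$ grows with $\|z\|$.*

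The second moment was used only in (6). For heavier tails a classical truncation takes its place.

**Theorem 2.** *Assume C.1 and $\sup_{t>0}t^\nu P\{\|\xi\|>t\}<\infty$ for some $\nu\in(1,2)$. Then, with $C$ independent of $N$,*

$$
\mathsf E|\bar\varphi(F^N,X)-\bar\varphi(F,X)|\le\mathsf E\Delta_N\le CN^{1/\nu-1}.
$$

*If C.2 and C.3 also hold, then $e_N=O_P(N^{1/\nu-1})$.*

**Proof.** Let $V$ be one of $f_l(x^0,\xi)$ or $\Lambda(\xi)\eta$, in the notation of Proposition 2. Then $V$ is centred, and $P\{\|V\|>t\}\le Bt^{-\nu}$ for some $B$ and all $t>0$. For $\Lambda(\xi)\eta$, this follows by conditioning on $\eta$ and using $\mathsf E\|\eta\|^\nu<\infty$.

Put $T=N^{1/\nu}$, $V'=V1_{\{\|V\|\le T\}}$ and $V''=V-V'$. Integrating the tail bound gives

$$
\mathsf E\|V'\|^2\le\frac{2B}{2-\nu}\,T^{2-\nu},\qquad\mathsf E\|V''\|\le\frac{\nu B}{\nu-1}\,T^{1-\nu}.
$$

Centring the two parts separately, we obtain for independent copies $V^j$ of $V$

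$$
\mathsf E\Big\|\sum_{j=1}^NV^j\Big\|\le(N\mathsf E\|V'\|^2)^{1/2}+2N\mathsf E\|V''\|=O(N^{1/\nu}).
$$

Relations (4) and (5) give the bound on $\mathsf E\Delta_N$. The proof of Theorem 1 then applies with $t=MN^{1/\nu-1}$, because $Nt^2\to\infty$. □

**Remark 4.** *Theorems 2 and 5 of Kaňková (2013) state rates for the fixed feasible set $X$ without a Lipschitz condition in $x$. Our Theorems 1 and 2 give their conclusions only when that condition is added. Without it, both statements are false for $s=3$, as the Appendix shows.*

## 5. Conclusion

Under C.1–C.3, the empirical optimal value converges at the rate $N^{-1/2}$ when the second moment is finite, and at the rate $N^{1/\nu-1}$ for tails of order $\nu\in(1,2)$. Uniformity in the decision comes from inequality (3) alone. Once the summands have been made linear, the decision set enters only through its diameter and dimension, and the tails only through ordinary sums of independent vectors. We have not treated optimal solutions or dependent samples.

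## Appendix

Nothing in this appendix is used in the proofs above.

**The marginal stability bound.** Proposition 2 of Kaňková (2013) bounds $|J_F-J_G|$ by a multiple of the sum of the Wasserstein distances between the marginals. Take $\bar g_0=|z_1-z_2|$, with $F$ uniform on $\{(0,0),(1,1)\}$ and $G$ uniform on $\{(0,1),(1,0)\}$. The marginals agree, yet $J_F=0$ and $J_G=1$.

**Proof of the claim in Remark 4.** We adapt the familiar empty-cube argument (see Fournier and Guillin 2015, Section 1.2). Let $s=3$, $X=[0,1]$ and $h=0$, and let $\xi$ have a density that is at least $1/2$ on $[0,1]^3$.

For $q\in\mathbb N$, divide the unit cube into $q^3$ open cubes of side $1/q$. For each family $\mathcal C$ of these cubes, let $u_{\mathcal C}(z)$ be the distance from $z$ to the complement of their union. This function is 1-Lipschitz and takes values in $[0,1/(2q)]$.

List all the functions $u_{\mathcal C}-\mathsf Eu_{\mathcal C}(\xi)$ as $w_1,w_2,\dots$ in order of nondecreasing $q$. Then $w_j\to0$ uniformly. Define $\bar g_0(1/j,z,y)=w_j(z)$, interpolate linearly in $x$, and put $\bar g_0=0$ for $x\le0$ and $\bar g_0=w_1$ for $x\ge1$. The function $\bar g_0$ is bounded, uniformly continuous and 1-Lipschitz in $z$, and $J_F\equiv0$. Thus Assumptions B.1 and B.2 of Kaňková (2013) hold.

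Given any sample of size $N$, take $q=\lceil(2N)^{1/3}\rceil\le3N^{1/3}$, and let $\mathcal C$ consist of the cubes containing no sample point. There are at least $q^3/2$ of them. On the concentric cube of half the side within each, $u_{\mathcal C}\ge1/(4q)$. Hence

$$
\mathsf Eu_{\mathcal C}(\xi)\ge\frac12\cdot\frac{q^3}{2}\cdot\frac1{8q^3}\cdot\frac1{4q}=\frac1{128q}.
$$

Since $u_{\mathcal C}$ vanishes at every sample point,

$$
\bar\varphi(F,X)-\bar\varphi(F^N,X)\ge\frac{N^{-1/3}}{384}.
$$

For uniform $\xi$, this contradicts Theorem 2 of that paper with $\beta=2/5$, $\gamma=1/20$ and $r=21$. Next, let $F$ be the equal mixture of the uniform law and a product of three Pareto laws of index $\nu=7/4$. Since $1-1/\nu=3/7>1/3$, the same bound contradicts Theorem 5 there. □
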